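# The Limits of Coupling-Based Transfer for Graphon Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

GTrans estimates the edge probabilities of a small target graph by aligning it with a large source graph through a Gromov–Wasserstein (GW) coupling and projecting the source along that coupling. We determine the worst-case accuracy of this projection. Suppose an $n$-node target and a source with $m\ge C_0n$ nodes come from the same $k$-block graphon, where $k_0\le k\le n$ and $C_0,k_0$ are constants. Given the true probability matrices, the GW projection has mean squared error of order $\sqrt{k/n}$, and no choice of entropic regularization improves this order. The best coupling of any kind gives $k/n$. The minimax risk over all estimators, which see only the two graphs, is $k^2/(mn)+(\log k)/n$. We obtain the same three rates for $\alpha$-Hölder graphons, $0<\alpha\le1$, up to logarithms at $\alpha=1/4$ and $\alpha=1/2$, and we extend the minimax rates to a source that differs from the target. For $k=o(n)$, and for $1/3<\alpha<1$, there are graphons on which projecting from an identically distributed source makes a rate-optimal target-only estimate worse by an unbounded factor.

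## 1 Introduction

A small network carries little information about its edge probabilities, so it is natural to borrow from a larger one. When no node correspondence is known, the two networks must first be aligned.

**Transfer by alignment.** GTrans [1] estimates both probability matrices by neighborhood smoothing [16], couples the two node sets by GW or entropic GW (EGW), and projects the source estimate onto the target. It then smooths again, and debiases if the GW distance is large. The theory in [1] bounds the distance from the computed coupling to an oracle coupling of the true matrices, and bounds the projection error by the GW distance. It gives no rate for the transferred estimate. We ask how much can be gained by tuning the regularization, by changing the coupling, or by changing the method.

**Motivating example.** Take two equally likely communities and a very large source. One community has about $\sqrt n$ surplus nodes in the target, and a coupling must send this surplus to the wrong side. If $\sqrt n$ nodes carry all of it, their rows are wrong and the mean squared error is of order $n^{-1/2}$. If the whole community shares it, the error is of order $1/n$. The GW objective is the same in both cases, and entropy prefers the second. One might therefore hope that a well-tuned EGW projection always beats the GW bound in this way. We show that it does not.

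**Earlier work.** Minimax rates without a source are due to Gao, Lu and Zhou [7]. Jalan et al. [9] study transfer with a known node correspondence. The closest result to ours is that of Klopp, Tsybakov and Verzelen [10]. They show that the squared GW distance between a graphon and its sample has worst-case order $\sqrt{k/n}$ for block models, and is $O(n^{-\alpha})$ for Hölder graphons. As the example shows, a lower bound on this distance is not a lower bound on the projection error.

Minimizing the projection error over couplings is a form of weak optimal transport [8, 12]. The effect of fixed marginals on label transfer is examined in [17]. Releasing one marginal is the idea of semi-relaxed GW [14], which attains the minimax rates for a single graph [5].

Our contributions are as follows.

1. We prove a lower bound for the projection that holds at every regularization level, for all sufficiently accurate inputs and all near-minimizers. It matches the upper bound that the GW distance supplies, up to a logarithm at $\alpha=1/4$.
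2. We determine the worst-case error of the best coupling, up to logarithms at $\alpha=1/2$.
3. We determine the minimax risk of transfer between graphons within a given GW distance, for block and Hölder classes.

## 2 Preliminary

A *kernel* is a bounded symmetric function on the square of a probability space. A symmetric matrix is a kernel for the uniform measure. For an $n\times n$ matrix we write $\|X\|=\|X\|_F/n$, so that $\|\hat P-P\|^2$ is the mean squared error.

### 2.1 Graphon Estimation

A graphon is a kernel $f:[0,1]^2\to[0,1]$. Given independent uniform positions $u_1,\dots,u_n$, put $P_{jl}=f(u_j,u_l)$ for all $j,l$, and draw $A_{jl}\sim\mathrm{Ber}(P_{jl})$ independently for $j<l$. We consider two classes.

- $\mathcal B_k$ consists of the graphons that are constant on products of cells of some partition of $[0,1]$ into at most $k$ intervals, of arbitrary lengths.
- $\mathcal H_\alpha$, for $0<\alpha\le1$, consists of the graphons with $|f(x,y)-f(x',y)|\le|x-x'|^\alpha$.

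Blockwise least squares has risk $O(k^2/n^2+(\log k)/n)$ on $\mathcal B_k$ and $O(n^{-2\alpha/(1+\alpha)}+(\log n)/n)$ on $\mathcal H_\alpha$ [7].

### 2.2 Gromov–Wasserstein Distance

Let $F,G$ be kernels and let $\pi$ be a coupling of their measures $\mu,\nu$. For independent pairs $(x,y),(x',y')\sim\pi$, define
$$d_\pi(F,G)^2=\mathbb E\,(F(x,x')-G(y,y'))^2,\qquad T_\pi F(y,y')=\mathbb E[F(x,x')\mid y,y'].$$
Then $\mathrm{GW}(F,G)=\inf_\pi d_\pi(F,G)$ [11]. The EGW objective [13] is
$$d_\pi(F,G)^2+\epsilon I(\pi),\qquad I(\pi)=\mathrm{KL}(\pi\mid\mu\otimes\nu),$$
and $I(\pi)$ is the mutual information of $x$ and $y$.

For matrices, $T_\pi F=\tilde\pi^\top F\tilde\pi$, where $\tilde\pi$ is $\pi$ with normalized columns. This is the projection used by GTrans. Jensen's inequality gives the alignment bound of [1]:
$$\|T_\pi F-G\|\le d_\pi(F,G).\tag{1}$$

## 3 Transfer Without Node Correspondence

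### 3.1 Problem Setup

We observe independent graphs $A_s$ and $A_t$, with $m$ and $n$ nodes, graphons $f_s,f_t$ and probability matrices $P_s,P_t$. The goal is to estimate $P_t$.

Throughout, $m\ge n\ge n_0$, and $\mathcal F$ is either $\mathcal B_k$ with $k_0\le k\le n$, or $\mathcal H_\alpha$. The positive constants $c,C,C_0,k_0,n_0$ depend at most on $\alpha$. Define two rates:

| $\mathcal F$ | $r$ | $q$ |
|---|---|---|
| $\mathcal B_k$ | $\sqrt{k/n}$ | $k/n$ |
| $\mathcal H_\alpha$, $\alpha\le1/4$ | $n^{-2\alpha}$ | $n^{-2\alpha}$ |
| $\mathcal H_\alpha$, $1/4\le\alpha\le1/2$ | $n^{-1/2}$ | $n^{-2\alpha}$ |
| $\mathcal H_\alpha$, $1/2\le\alpha\le1$ | $n^{-\alpha}$ | $n^{-1}$ |

### 3.2 Proposed Method

The following estimator imposes no marginal constraint. It takes block numbers $k_s,k_t$ as parameters.

**Initial estimation step.** Fit a $k_s$-block model to $A_s$ by least squares and clip it to $[0,1]$. This gives labels $\hat z$, a block matrix $\hat B$ and an estimate $\hat P_s$.

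**Transferring step.** A candidate consists of a set $R\subseteq[n]$ of nodes that decline the transfer, labels $z\in[k_s]^n$ and $z'\in[k_t]^n$, and a symmetric real matrix $B$. It defines
$$\Theta_{jl}=\hat B_{z_jz_l}\ \text{ if } j,l\notin R,\qquad \Theta_{jl}=B_{z'_jz'_l}\ \text{ otherwise}.$$
Choose the candidate that minimizes
$$\sum_{j<l}(A_{t,jl}-\Theta_{jl})^2+4k_t\min(|R|,k_t),$$
and return $\Theta$ clipped to $[0,1]$.

For $\mathcal B_k$ take $k_s=k_t=k$. For $\mathcal H_\alpha$, first discard source nodes until $m\le\lceil n^{1/\alpha}\rceil$, then take $k_s=\lceil m^{1/(1+\alpha)}\rceil$ and $k_t=\lceil n^{1/(1+\alpha)}\rceil$.

## 4 Theoretical Properties

Our main result shows that entropic regularization cannot improve the worst-case order of (1).

**Theorem 4.1.** *There are $f\in\mathcal F$, depending on $n$, and an event of probability at least $1/2$, determined by the target positions, on which the following holds for $f_t=f$. Let $S$ be a symmetric matrix of any size, and $Q$ a symmetric $n\times n$ matrix, with*
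$$\mathrm{GW}^2(S,f)\le cr,\qquad\|Q-P_t\|^2\le cr.$$
*For every $\epsilon\ge0$ and every coupling $\pi$ whose objective $d_\pi(S,Q)^2+\epsilon I(\pi)$ is within $cr$ of the minimum,*
$$\|T_\pi S-P_t\|^2\ge cr.$$
*Conversely, if $f_s=f_t\in\mathcal F$, then $\mathbb E\,\mathrm{GW}^2(P_s,P_t)\le Cr$, with an extra factor $\log n$ when $\alpha=1/4$. By (1), the GW projection of the true matrices obeys the same bound.*

The lower bound covers the oracle coupling of [1], and it forces negative transfer.

**Corollary 4.2.** *Let $f_s=f_t$ be the graphon of Theorem 4.1 and let $m\ge C_0n$. Let $\pi$ minimize the EGW objective for $(S,Q)$, where $\epsilon\ge0$ may depend on all data and latent positions.*

*(a) If $(S,Q)=(P_s,P_t)$, then $\mathbb E\|T_\pi S-P_t\|^2\ge cr$.*

*(b) Suppose $k=o(n)$ or $1/3<\alpha<1$, and let $S,Q$ be the least squares estimates. Then the same bound holds for large $n$, although $\mathbb E\|Q-P_t\|^2=o(r)$.*

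We next allow every coupling, including those chosen with knowledge of the latent positions.

**Theorem 4.3.** *For $m\ge C_0n$,*
$$cq\le\sup_{f_s=f_t\in\mathcal F}\mathbb E\min_\pi\|T_\pi P_s-P_t\|^2\le Cq,$$
*with an extra factor $\log^2n$ in the upper bound when $\alpha=1/2$.*

Finally we allow every estimator, and a source that differs from the target.

**Theorem 4.4.** *For $\Delta\ge0$, let*
$$\mathcal R(\mathcal F)=\inf_{\hat P(A_s,A_t)}\ \sup_{f_s,f_t\in\mathcal F,\ \mathrm{GW}(f_s,f_t)\le\Delta}\mathbb E\|\hat P-P_t\|^2.$$
*Then*
$$\mathcal R(\mathcal B_k)\asymp\frac{\log k}{n}+\frac{k^2}{mn}+\min\Big(\Delta^2,\frac{k^2}{n^2}\Big),$$
$$\mathcal R(\mathcal H_\alpha)\asymp\frac{\log n}{n}+m^{-\frac{2\alpha}{1+\alpha}}+\min\big(\Delta^2,n^{-\frac{2\alpha}{1+\alpha}}\big).$$
*The estimator of Section 3.2 attains these rates without knowing $\Delta$.*

**Remark 4.5.** On block models, the best coupling only matches the rate $k/n$ that singular value thresholding attains with no source [15]. In Corollary 4.2(b), the GW distance between the inputs tends to zero in probability, so a fixed threshold on that distance does not detect the damage. The term $k^2/(mn)$, larger than the $k^2/m^2$ one might expect, comes from rare blocks that appear in the target and not in the source.

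## 5 Conclusion and Future Work

On block models, tuning the regularization leaves the worst-case projection error at $\sqrt{k/n}$. Changing the coupling can lower it to $k/n$ and no further. An estimator without marginal constraints reaches the minimax rate.

These are worst-case statements, and the hard graphons depend on $n$. Theorem 4.1 concerns the projection itself. It does not cover the later smoothing in GTrans, or inputs whose error exceeds $cr$, which may include neighborhood smoothing estimates. The estimator of Section 3.2 uses exhaustive search. We leave open the logarithms at $\alpha=1/4$ and $\alpha=1/2$.

# Appendix

## A Notation and Common Lemmas

Under a coupling $\pi$ of $[0,1]$ with the target nodes, we write $(x,j)\sim\pi$ and $u=u_j$. The norm of $L^2(\pi)$ is $\|\cdot\|_\pi$.

We use two symmetric $K\times K$ matrices, both of operator norm $\sqrt K$.

- For $K$ a power of two, the *Hadamard* matrix has entries $\pm1$ and $H^2=KI$.
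- For $K$ an odd prime, the *Paley* matrix has the Legendre symbol of $a+b$ as its $(a,b)$ entry. It satisfies $H\mathbf 1=0$ and $H^2=KI-\mathbf 1\mathbf 1^\top$.

Cut an interval of length at least $1/3$ into $K$ equal cells, and let $z(x)$ be the cell of $x$. On each cell let $\psi$ equal $1$ in the block case, and a tent of height $1$ in the Hölder case. Put $\psi=0$ elsewhere. For a symmetric matrix $G$ with entries in $[-1,1]$, the *pattern kernel* is
$$W_G(x,y)=\psi(x)\psi(y)G_{z(x)z(y)}.$$
In the Hölder case, $|W_G(x,y)-W_G(x',y)|\le\min(2,6K|x-x'|)\le6K^\alpha|x-x'|^\alpha$.

Let $H$ be Hadamard or Paley. Then $T_\pi W_H=VHV^\top$, where $V_{ja}=\mathbb E[\psi(x)1\{z(x)=a\}\mid j]$. The row sums of $V$ are at most $1$ and its column sums are at most $n/K$, so $\|V\|_{\rm op}^2\le n/K$. Hence
$$\|T_\pi W_H\|^2\le\frac{\|V\|_F^2}{n}\le\frac1n\sum_j\max_aV_{ja}.\tag{2}$$

**Lemma A.1 (gluing).** *Let $F,F',G$ be kernels. Let $\sigma$ couple the spaces of $F'$ and $F$ with $d_\sigma(F',F)\le\eta$, and let $\pi$ couple those of $F$ and $G$. Their composition $\pi'$ satisfies*
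$$|d_{\pi'}(F',G)-d_\pi(F,G)|\le\eta,\qquad\|T_{\pi'}F'-T_\pi F\|\le\eta,\qquad I(\pi')\le I(\pi).$$

*Proof.* Realize the three variables as a Markov chain. Apply the triangle inequality, Jensen's inequality and the data processing inequality, respectively. ∎

The next lemma uses a dyadic coupling in the manner of [4, 6].

**Lemma A.2.** *Let $f_s=f_t=f$, and let $F$ be $f$ or $P_s$. If $f\in\mathcal B_k$, some coupling has*
$$\mathbb E\,d_\pi(F,P_t)^2\le C\sqrt{k/n},\qquad\mathbb E\|T_\pi F-P_t\|^2\le Ck/n.$$
*If $|f(x,y)-f(x',y)|\le\Omega_i$ whenever $|x-x'|\le2^{-i}$, then, with $\lambda_i=\min(1,\sqrt{2^i/n})$, some coupling has*
$$\mathbb E\,d_\pi(F,P_t)^2\le C\sum_{i\ge0}\Omega_i^2\lambda_i,\qquad\mathbb E\|T_\pi F-P_t\|^2\le C\Big(\sum_{i\ge0}\Omega_i\lambda_i\Big)^2.$$

*Proof.* Let $\nu$ be the empirical measure of the target positions. Let $\mu$ be Lebesgue measure or the empirical measure of the source positions. With $\rho=\sup_y|f(x,y)-f(u,y)|$, every coupling satisfies
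$$d_\pi(F,P_t)\le2\|\rho\|_\pi,\qquad\|T_\pi F-P_t\|\le2\|\mathbb E[\rho\mid u]\|_\pi.\tag{3}$$
We also use $b(1-a/b)_+^2\le4(\sqrt a-\sqrt b)^2$.

For blocks, couple the labels maximally. A target node in block $a$ then changes block with probability $p=(1-\mu_a/\nu_a)_+$. If the block has length $w_a$, both $(\sqrt{\nu_a}-\sqrt{w_a})^2$ and $(\sqrt{\mu_a}-\sqrt{w_a})^2$ have mean at most $1/n$. So $\mathbb E\int p^2d\nu\le16k/n$, and (3) gives both bounds.

For the second part, draw $u\sim\nu$ and let $U_i$ be its dyadic interval of length $2^{-i}$. Copy the binary digits of $u$ to $x$ one at a time, flipping digit $i+1$ with probability
$$p_i(u)=\Big(1-\frac{\mu(U_{i+1}\mid U_i)}{\nu(U_{i+1}\mid U_i)}\Big)_+.$$
Conditional probabilities on empty intervals are set to $1/2$. After the first flip, complete $x$ according to $\mu$. Each digit of $x$ has the correct conditional law, so $x\sim\mu$.

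For an interval holding $N$ sample points, the fraction in its left half has mean squared deviation at most $1/(2(N+1))$ from $1/2$. For the source, $\mathbb E(N+1)^{-1}\le2^i/m$. Summing over the $2^i$ intervals gives $\mathbb E\int p_i^2d\nu\le C\lambda_i^2$.

Finally, $\mathbb E[\rho^s\mid u]\le\sum_i\Omega_i^sp_i(u)$ for $s=1,2$. Apply (3) and Minkowski's inequality. ∎

**Lemma A.3.** *Let $\alpha<1/2$. There are $\gamma\asymp n^{-\alpha}$ and $f\in\mathcal H_\alpha$ such that, for $f_s=f_t=f$, with probability at least $0.9$ every coupling has $\|T_\pi f-P_t\|\ge\gamma/8$. Moreover $\mathbb E\,\mathrm{GW}^2(f,P_s)\le C\gamma^2\sqrt{n/m}$.*

*Proof.* Take $f=\frac12+\gamma W_H$ on $[0,1]$, with $H$ Hadamard, $64n\le K\le128n$ and $\gamma=K^{-\alpha}/6$. Since $V_{ja}\le n/K$, (2) gives $\|T_\pi f-\frac12\|\le\gamma/8$. On the other hand, $\|P_t-\frac12\|=\frac\gamma n\sum_j\psi(u_j)^2\ge\gamma/4$ with probability at least $0.9$. For the last claim, apply Lemma A.2 to a sample of size $m$, with $\Omega_i=6\gamma\min(1,K2^{-i})$. ∎

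## B Proof of Theorem 4.1

We first build a graphon on which every nearly GW-optimal coupling projects badly. We then add a faint pattern that EGW erases unless its coupling is nearly GW-optimal.

Let $J=[2/3,1]$ and $\bar x=\min(x,2/3)$. Put $N=k$ in the block case and $N=n$ in the Hölder case.

**Proposition B.1.** *Let $\mathcal F$ be $\mathcal B_k$, or $\mathcal H_\alpha$ with $1/2\le\alpha<1$. There are a graphon $f_0$ with values in $[1/4,3/4]$, a number $v\asymp\sqrt r$ and a constant $c_*>0$ as follows. The row $f_0(x,\cdot)$ depends only on $\bar x$. With probability at least $0.8$, the matrix $P_0=(f_0(u_j,u_l))$ satisfies:*

*(i) some coupling $\pi^0$ has $d_{\pi^0}(f_0,P_0)\le v$ and $I(\pi^0)\le\log N$;*

*(ii) every coupling with $d_\pi(f_0,P_0)\le2v$ has $\|T_\pi f_0-P_0\|\ge c_*v$.*

In its proof we write $d=d_\pi(f_0,P_0)$, $e=\|T_\pi f_0-P_0\|$ and $f_0\chi(x)=\int f_0(x,y)\chi(y)\,dy$. For a fixed bounded function $\chi$, let
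$$\xi_\chi^2=\frac1n\sum_j\Big(\frac1n\sum_lf_0(u_j,u_l)\chi(u_l)-f_0\chi(u_j)\Big)^2,$$
so that $\mathbb E\xi_\chi^2\le C\|\chi\|_\infty^2/n$. Every coupling satisfies
$$\|f_0\chi(x)-f_0\chi(u)\|_\pi\le\|\chi\|_\infty d+\|\chi(x)-\chi(u)\|_\pi+\xi_\chi,\tag{4}$$
$$\|\mathbb E[f_01(x)\mid j]-f_01(u)\|_\pi\le e+\xi_1.\tag{5}$$
For (4), average $f_0(x,x')\chi(x')-f_0(u,u')\chi(u')$ over $(x',u')$. For (5), take row averages of $T_\pi f_0-P_0$.

Both constructions use a large constant integer $L$. In Sections B.1 and B.2, the constants $c,C$ do not depend on $L$.

### B.1 Proof of Proposition B.1 for block models

**Construction.** Choose a prime $K\in[c_0k,2c_0k]$, where $c_0$ is small in terms of $L$. Put $\tau=\sqrt{K/n}$, so that $\tau\le\sqrt{2c_0}$. Taking $k_0$ large makes $K$ large.

The blocks form a tree with a hub and $K$ spokes, and each block has a height $s$. The hub is $J$ and has height $0$. Spoke $a$ is a path of $L$ blocks, of heights $1/L,2/L,\dots,1$. The first $L-1$ blocks are *relays*, each of mass $w=L^3\tau/K$. The last takes the rest of the spoke's mass $2/(3K)$. For small $c_0$ we have $L^4\tau\le1/3$, so this block has mass at least $1/(3K)$.

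For points with spoke and height $(a,s)$ and $(a',s')$, and $H$ Paley, set
$$f_0=\tfrac12+\tfrac1{12}(s+s'+ss'H_{aa'}).$$
The spoke label of a hub point is irrelevant. This graphon has $KL+1$ blocks and rank at most $K+1$. Its degree function is $f_01=s/12+\text{const}$.

**Proof of (i).** Let $\mu$ and $\nu$ be the true and empirical block masses. For a tree edge $g$, let $F_g$ be the $(\nu-\mu)$-mass beyond $g$. Then $\mathbb EF_g^2\le(\tau/K)^2$. Call a spoke good if all its edges have $|F_g|\le w/2$. By Chebyshev's inequality, a spoke is bad with probability at most $4L^{-5}$.

Starting from $\mu$, move the signed mass $F_g$ outward across each edge of each good spoke. Every block has enough mass to supply its outflow, so each point moves at most one step. Such a step changes its row by at most $1/L$.

The resulting measure agrees with $\nu$ on the good spokes. Couple it maximally to $\nu$. This moves mass at most $2\sum|F_g|$, summed over the edges of bad spokes. By Cauchy–Schwarz, that mass has mean at most $4\tau L^{-3/2}$.

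Since $\mathbb E\sum_g|F_g|\le L\tau$, (3) gives $\mathbb Ed^2\le C\tau/L$. Lift this coupling of blocks uniformly within blocks, so that $I(\pi^0)\le\log k$. By Markov's inequality, (i) holds with probability at least $0.95$ for $v^2=C\tau/L$.

**Proof of (ii).** Let $h(s)=3s^2-2s^3$. On $[0,1]$ we have $0\le h(s)\le3s^2$, $|h'|\le3/2$, $|h''|\le6$ and $h'(0)=h'(1)=0$. Write $(a,s)$ for the spoke and height of $x$, and $(b,t)$ for those of $u$. Put
$$Y_b=\frac1n\sum_jh(t_j)1\{b_j=b\},\qquad y=\mathbb EY_b,\qquad Z=\sum_b(Y_b-y)_+.$$

The variable $X=n(Y_b-y)$ has $\mathbb EX^2\asymp n/K$ and $\mathbb EX^4\le C(n/K)^2$. Hence $\mathbb E|X|\ge c\sqrt{n/K}$ and $\mathbb EZ\ge c\tau$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le1/n=\tau^2/K$. Also $h'(t)$ vanishes off the relays, whose total mass is at most $L^4\tau$. So, with probability at least $0.85$,
$$Z\ge c\tau,\qquad\xi_1\le Cn^{-1/2}\le C\tau,\qquad\frac1n\sum_jh'(t_j)^2\le CL^4\tau.\tag{6}$$

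Fix any coupling. By (4), $\|s-t\|_\pi\le12(d+\xi_1)$. Regard $\mathbf p_a=s'H_{aa'}$ and $\mathbf q_b=t'H_{bb'}$ as functions of $(x',j')$ in $L^2(\pi)$. The formula for $f_0$ gives
$$\mathbb E_\pi\|s\mathbf p_a-t\mathbf q_b\|_\pi^2\le C(d+\xi_1)^2.$$

The vectors $\mathbf p_a$ have squared norm at least $1/4$ and negative pairwise inner products. So for each $b$ there is $a^*(b)$ such that every other $\mathbf p_a$ makes an angle at least $45^\circ$ with $\mathbf q_b$. (Choose $a^*(b)$ arbitrarily if $\mathbf q_b=0$.) For $a\ne a^*(b)$ we get $\|s\mathbf p_a-t\mathbf q_b\|_\pi^2\ge s^2/8$. Therefore
$$\mathbb E_\pi[h(s)1\{a\ne a^*(b)\}]\le C(d+\xi_1)^2.$$

Let $\mathcal S=\{b:Y_b>y\}$. Since $|a^*(\mathcal S)|\le|\mathcal S|$,
$$\begin{aligned}Z&\le\mathbb E_\pi[h(t)1\{b\in\mathcal S\}]-\mathbb E_\pi[h(s)1\{a\in a^*(\mathcal S)\}]\\&\le\mathbb E_\pi[(h(t)-h(s))1\{b\in\mathcal S\}]+C(d+\xi_1)^2.\end{aligned}$$
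Now use $h(t)-h(s)\le h'(t)(t-s)+3(s-t)^2$, condition on $j$ in the linear term, and apply (5) and (6). This gives
$$c\tau\le CL^2\sqrt\tau\,(e+\xi_1)+C(d+\xi_1)^2.$$

If $d\le2v$, the last term is at most $C(\tau/L+\tau^2)$. Choosing $L$ large and then $c_0$ small gives $e\ge c\sqrt\tau/L^2$, which is a constant multiple of $v$. ∎

### B.2 Proof of Proposition B.1 for Hölder graphons

**Construction.** Put $\ell=L/\sqrt n$ and $\omega(t)=\min(t^\alpha,\ell^{\alpha-1}t)$. Since $\alpha<1$, Assouad's embedding theorem [2] gives constants $p,B$ and a map $\Psi:\mathbb R\to\mathbb R^p$ with
$$|x-y|^\alpha\le|\Psi(x)-\Psi(y)|\le B|x-y|^\alpha.$$
Interpolate $\Psi$ linearly on a grid of mesh $\ell/(4B)^{1/\alpha}$. The interpolant is within $\ell^\alpha/4$ of $\Psi$ and is $C\ell^{\alpha-1}$-Lipschitz. Append the coordinates $\ell^\alpha\cos(x/\ell)$ and $\ell^\alpha\sin(x/\ell)$. The resulting map $\Phi$ satisfies
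$$c\,\omega(|x-y|)\le|\Phi(x)-\Phi(y)|\le C\,\omega(|x-y|).\tag{7}$$
The lower bound comes from the interpolant when $|x-y|\ge\ell$, and from the appended circle otherwise. Translate $\Phi$ so that $\int_0^1\Phi(\bar x)\,dx=0$.

Let
$$D(x)=\bar x+\ell^\alpha\sin\big(\min(x,\tfrac13)/\ell\big).$$
Fix a Lipschitz map $g:\mathbb R\to\mathbb R^{p+2}$, supported in $[0.4,0.6]$, whose coordinates are orthonormal and integrate to zero. Put $\chi=g\circ D$. For large $n$, $\chi$ is a translate of $g$, so its coordinates are also orthonormal and integrate to zero. Define
$$f_0(x,y)=\tfrac12+\kappa\big[D(x)+D(y)+\langle\Phi(\bar x),\chi(y)\rangle+\langle\Phi(\bar y),\chi(x)\rangle\big].$$
For a small $\kappa=\kappa(\alpha)$, its values lie in $[1/4,3/4]$ and $|f_0(x,y)-f_0(x',y)|\le\frac12\omega(|x-x'|)$. Its rank is bounded in terms of $\alpha$.

**Proof of (i).** The monotone coupling has $\mathbb E|x-u|^2\le C/n$ and $I\le\log n$. By (3) and Markov's inequality, (i) holds with probability at least $0.95$ for
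$$v=C\ell^{\alpha-1}n^{-1/2}=CL^{\alpha-1}n^{-\alpha/2}.$$

**Proof of (ii).** Let $\xi=\xi_1+\sum_i\xi_{\chi_i}$, which is at most $Cn^{-1/2}$ with probability at least $0.95$.

We have $f_01=\kappa D+\text{const}$. So (4) bounds $\|D(x)-D(u)\|_\pi$, and hence $\|\chi(x)-\chi(u)\|_\pi$, by $C(d+\xi)$. Next, $f_0\chi_i(x)$ equals $\kappa\Phi_i(\bar x)$ plus an affine function of $\chi(x)$ with bounded coefficients. A second use of (4), together with (7), gives
$$\mathbb E_\pi\,\omega(|\bar x-\bar u|)^2\le C(d+\xi)^2.\tag{8}$$

Put $w(x)=\ell^{1-\alpha}\cos(\bar x/\ell)$ and $\varphi(x)=\int_0^xw\,dD$. Then
$$\varphi'(x)=\cos^2(x/\ell)1\{x<\tfrac13\}+O(\ell^{1-\alpha}),$$
so $\varphi$ converges uniformly to $\frac12\min(x,\frac13)$. By the Berry–Esseen theorem, with probability at least $0.95$,
$$\Big|\int_0^1\varphi-\frac1n\sum_j\varphi(u_j)\Big|\ge cn^{-1/2}.\tag{9}$$

Write $t=|\bar x-\bar u|$. Since $|D'|\le2\ell^{\alpha-1}$,
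$$\begin{aligned}|\varphi(x)-\varphi(u)-w(u)(D(x)-D(u))|&=\Big|\int_{\bar u}^{\bar x}(w-w(u))\,dD\Big|\\&\le4\min(t,t^2/\ell)\le4\ell^{1-2\alpha}\omega(t)^2.\end{aligned}$$
The last step uses $\alpha\ge1/2$. Integrate against $\pi$ and apply (5), (8) and (9):
$$cn^{-1/2}\le C\ell^{1-\alpha}(e+\xi)+C\ell^{1-2\alpha}(d+\xi)^2.$$

If $d\le2v$, the last term is at most $C/(n\ell)=Cn^{-1/2}/L$. For large $L$ we obtain $e+\xi\ge cv$. Since $\alpha<1$, we have $\xi=o(v)$, and (ii) follows. ∎

### B.3 Every regularization level

We remain in the cases of Proposition B.1. Choose a prime $M$ in $[8K,16K]$ in the block case, and in $[n^{1/4},2n^{1/4}]$ in the Hölder case. With $c_0$ small and $k_0,n_0$ large, $M$ is large and
$$4\,\mathrm{rank}f_0\le M\le n/3600,\qquad\log M\ge\tfrac14\log N.$$
In the block case we also have $KL+M\le k$.

Let $W$ be the Paley pattern kernel with $M$ cells on $J$. For a small constant $\delta$, put
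$$\gamma=\delta v,\qquad f=f_0+\gamma W.$$
Then $f\in\mathcal F$; in the Hölder case this holds because $\gamma M^\alpha\to0$. Write $P_t=P_0+\gamma P_1$.

**The pattern has high rank in the target.** Let $\Lambda$ be diagonal with $\Lambda_{aa}=\sum_j\psi(u_j)^21\{z(u_j)=a\}$. Each diagonal entry has mean at least $n/(9M)$ and variance at most its mean. By the inequalities of Chebyshev and Markov, with probability at least $0.9$, at least $0.9M$ of them are at least $n/(18M)$. We work on this event and that of Proposition B.1.

The nonzero singular values of $P_1$ are those of $\Lambda^{1/2}H\Lambda^{1/2}$. Restrict this matrix to the indices with large $\Lambda_{aa}$. By interlacing, at least $0.8M-1$ singular values of $P_1$ are at least $n/(18\sqrt M)$. The Eckart–Young theorem then gives
$$\|P_1-X\|\ge1/36\quad\text{whenever }\mathrm{rank}\,X\le M/2.\tag{10}$$

**An accurate projection carries information.** Put $\eta=\gamma/144$, and choose the constant in the theorem so that $cr<\eta^2$. Let $S,Q,\epsilon,\pi$ be as in the theorem. Suppose for contradiction that $\|T_\pi S-P_t\|\le\eta$.

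Lemma A.1 turns $\pi$ into a coupling $\pi'$ of $[0,1]$ with the target such that $\|T_{\pi'}f-P_t\|\le\gamma/72$. The matrix $T_{\pi'}f_0-P_0$ has rank at most $M/2$, so (10) gives $\|T_{\pi'}W\|\ge1/72$.

By (2), some function of $j$ names a cell of $J$ containing $x$ with probability at least $72^{-2}$. Given $x\in J$, this cell is uniform over $M$ values. The chain rule and Fano's inequality give
$$I(x;j)-I(\bar x;j)=\tfrac13I(x;j\mid x\in J)\ge72^{-2}\log M-1\ge c_1\log N\tag{11}$$
for an absolute constant $c_1>0$.

**The regularization must be small.** Put $\hat d=d_\pi(S,Q)$. Modify $\pi'$ by redrawing $x$ uniformly in $J$ whenever $x\in J$. This leaves $d_{\pi'}(f_0,Q)$ unchanged, so it raises $d_{\pi'}(f,Q)$ by at most $2\gamma$. The new mutual information is at most $I(\bar x;j)$.

Glue back to $S$ by Lemma A.1. By (11), the resulting coupling $\pi''$ satisfies
$$d_{\pi''}(S,Q)\le\hat d+3\gamma,\qquad I(\pi'')\le I(\pi)-c_1\log N.$$
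Since $\pi$ is a near-minimizer,
$$c_1\epsilon\log N\le6\gamma\hat d+10\gamma^2.$$

**The coupling is nearly GW-optimal.** Now compare $\pi$ with $\pi^0$ glued to $S$:
$$\hat d^2\le(v+3\gamma)^2+\epsilon\log N+\eta^2\le(v+3\gamma)^2+C(\gamma\hat d+\gamma^2).$$
Hence $\hat d\le v+C\gamma$, with $C$ independent of $\delta$. For small $\delta$ this gives
$$d_{\pi'}(f_0,P_0)\le\hat d+3\gamma\le2v,\qquad\|T_{\pi'}f_0-P_0\|\le3\gamma<c_*v,$$
which contradicts Proposition B.1(ii).

### B.4 Remaining cases and the upper bound

For $1/4\le\alpha<1/2$, use the graphon built for $\alpha=1/2$. It lies in $\mathcal H_\alpha$, and $r$ is the same. For $\alpha<1/4$, combine Lemmas A.3 and A.1.

For $\alpha=1$, take $f(x,y)=(x+y)/2$. For every coupling, the average entry of $T_\pi f$ is $1/2$. The average entry of $P_t$ is $\frac1n\sum_ju_j$, which differs from $1/2$ by at least $cn^{-1/2}$ with probability at least $1/2$. Apply Lemma A.1.

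For the upper bound on $\mathcal B_k$, use Lemma A.2. For $\alpha<1/2$, use it with $\Omega_i=2^{-i\alpha}$. For $\alpha\ge1/2$, the monotone coupling and (3) give $\mathbb Ed_\pi^2\le4\mathbb E|x-u|^{2\alpha}\le Cn^{-\alpha}$. The same bounds hold for $\mathrm{GW}^2(f,P_t)$. ∎

### B.5 Proof of Corollary 4.2

Apply the last bounds to a sample of size $m$. No logarithm appears at $\alpha=1/4$, since the hard graphon there lies in $\mathcal H_{1/2}$. Thus $\mathbb E\,\mathrm{GW}^2(f,P_s)/r$ is as small as we wish when $C_0$ is large.

In (b), the least squares risks of Section 2.1 are $o(r)$ for both graphs. In both parts, Markov's inequality shows that the hypotheses of Theorem 4.1 hold with probability at least $3/4$. Its conclusion therefore holds with probability at least $1/4$. ∎

## C Proof of Theorem 4.3

The upper bounds follow from Lemma A.2. For $\alpha<1/2$, the lower bound follows from Lemmas A.3 and A.1 when $C_0$ is large. For $\alpha\ge1/2$, take $f(x,y)=(x+y)/2$ and compare average entries, which gives the lower bound $1/(12n)$.

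For $\mathcal B_k$, take $f=\frac12+\frac14W_H$ on $[0,1]$, with $H$ Hadamard and $k/2<K\le k$. Repeat the angle argument of Section B.1 with all heights equal to $1$. The vectors $\mathbf p_a$ are now orthonormal, so every coupling has
$$32\,d_\pi(f,P_t)^2\ge\pi\{a\ne a^*(b)\}\ge\sum_b(\nu_b-1/K)_+.$$

As in (6), the right side is at least $c\sqrt{k/n}$ with probability at least $0.95$. Lemma A.2 gives $\mathbb E\,\mathrm{GW}^2(f,P_s)\le C\sqrt{k/m}$. So for large $C_0$, we have $\mathrm{GW}^2(P_s,P_t)\ge c\sqrt{k/n}$ with probability at least $1/2$.

Both matrices take only the values $1/4$ and $3/4$. For fixed $j,l$, the nonzero differences $P_{s,ii'}-P_{t,jl}$ therefore have one sign and modulus $1/2$. Hence every coupling satisfies
$$\|T_\pi P_s-P_t\|\ge\frac1{n^2}\sum_{j,l}|(T_\pi P_s-P_t)_{jl}|=2d_\pi(P_s,P_t)^2\ge2\,\mathrm{GW}^2(P_s,P_t).$$
Squaring gives the bound $ck/n$. ∎

## D Proof of Theorem 4.4

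### D.1 Upper bounds

We use a standard model selection argument [3]. Here $|\cdot|$ is the Euclidean norm.

**Lemma D.1.** *Let $A$ have independent Bernoulli coordinates with mean $P$. Let $\mathcal V$ be a finite family of affine spaces with $\dim V\le d_V$. If $\hat\Theta$ minimizes $|A-\Theta|^2+4d_V$ over $\Theta\in V\in\mathcal V$, then for every fixed $\Theta_0\in V_0\in\mathcal V$,*
$$\mathbb E|\hat\Theta-P|^2\le3|\Theta_0-P|^2+8d_{V_0}+8\log(2|\mathcal V|).$$

*Proof.* Let $\zeta=A-P$, and let $\Pi_V$ project onto the span of $V-\Theta_0$. The minimizing property and $2ab\le4a^2+b^2/4$ give
$$\tfrac12|\hat\Theta-P|^2\le\tfrac32|\Theta_0-P|^2+4d_{V_0}+4\max_V(|\Pi_V\zeta|^2-d_V).$$
For a standard Gaussian vector $g$, Hoeffding's lemma gives
$$\mathbb E\exp|\Pi_V\zeta|^2=\mathbb E\exp\big(\sqrt2\langle\Pi_Vg,\zeta\rangle\big)\le\mathbb E\exp\big(|\Pi_Vg|^2/4\big)\le2^{(d_V+1)/2}.$$
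So the maximum has mean at most $\log(2|\mathcal V|)$. ∎

Let $\beta_s,\beta_t$ be the uniform errors of block approximations to $f_s,f_t$. They vanish on $\mathcal B_k$. On $\mathcal H_\alpha$, equal cells give $\beta_s\le2k_s^{-\alpha}$ and $\beta_t\le2k_t^{-\alpha}$. Diagonals contribute at most $1/m$ and $1/n$ to the errors below. By Lemma D.1,
$$\mathbb E\|\hat P_s-P_s\|^2\le C\big(\beta_s^2+k_s^2/m^2+(\log k_s)/m\big).$$

Condition on the source and on the target positions. Each triple $(R,z,z')$ defines an affine space of dimension at most $k_t\min(|R|,k_t)$, and there are $(2k_sk_t)^n$ triples. Taking $R=[n]$ in Lemma D.1 bounds the risk by
$$C\big(\beta_t^2+k_t^2/n^2+\log(k_sk_t)/n\big).\tag{12}$$

For a second candidate, take a coupling $\sigma$ with $d_\sigma(f_s,f_t)\le\Delta+1/n$, and draw $x_j\sim\sigma(\cdot\mid u_j)$ independently. Call a cell of the approximation to $f_s$, of length $w_a$, *thin* if it holds fewer than $mw_a/2$ source nodes. Let $R$ consist of the nodes $j$ whose $x_j$ lies in a thin cell. By Chernoff's bound,
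$$\mathbb E|R|\le n\sum_aw_a\exp(-mw_a/8).$$
This is at most $Cnk/m$ on $\mathcal B_k$, and at most $C$ on $\mathcal H_\alpha$.

For $j\notin R$, pick a uniformly random source node in the cell of $x_j$, and let $z_j$ be its fitted label. Given the source, these picks are independent over $j$, and each source node is picked with probability at most $2/m$. Let $z'$ and $B$ describe the block approximation to $f_t$. The expected squared error of this candidate at any pair $j\ne l$ is at most
$$C\big(\mathbb E\|\hat P_s-P_s\|^2+\beta_s^2+(\Delta+1/n)^2+\beta_t^2\,\mathbb E|R|/n\big).$$
The last term is $O(1/n)$ in both classes. Lemma D.1 now bounds the risk by
$$C\big(\beta_s^2+k_s^2/m^2+\Delta^2+k_t\mathbb E|R|/n^2+\log(k_sk_t)/n\big).\tag{13}$$

The smaller of (12) and (13) gives the stated rates. Discarding source nodes costs nothing, since $m^{-2\alpha/(1+\alpha)}\le1/n$ once $m\ge n^{1/\alpha}$.

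### D.2 Lower bounds

It suffices to obtain each term separately. The two-point and Fano arguments are those of [7]; the rare-block construction is specific to transfer.

Suppose $P_{t,jl}=\frac12+\gamma G\psi(u_j)\psi(u_l)$, where $\gamma\le1/4$ and $G$ is one of a family of independent uniform signs. Reveal all positions and all other signs. Let $N_G$ count the observed pairs whose law involves $G$. By the Bretagnolle–Huber inequality, every estimator has conditional squared error at $(j,l)$ at least
$$c\gamma^2\psi(u_j)^2\psi(u_l)^2\exp(-C\gamma^2N_G).\tag{14}$$
By Jensen's inequality, it is enough to bound the conditional mean of $\gamma^2N_G$ by a constant.

**The shift term.** Take $f_s=\frac12$, and let $f_t$ be $\frac12$ plus $\gamma$ times a pattern kernel on $[0,1]$ with random symmetric signs. Use $K=k$ or $K=\lfloor n^{1/(1+\alpha)}\rfloor$ cells and $\gamma=\min(\Delta,cK/n)$. Both graphons lie in $\mathcal F$, and $\mathrm{GW}(f_s,f_t)\le\Delta$. Since $\mathbb E[N_G\mid u_j,u_l]\le C(n/K)^2$, the risk is at least $c\gamma^2$.

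**The source term on $\mathcal H_\alpha$.** Let $f_s=f_t$ be such a random pattern, with $K=\lfloor m^{1/(1+\alpha)}\rfloor$ and $\gamma=cK/m$. Now $\mathbb E[N_G\mid u_j,u_l]\le C(m/K)^2$, so the risk is at least $cm^{-2\alpha/(1+\alpha)}$.

**The source term on $\mathcal B_k$.** Let $K=\lfloor k/2\rfloor$. Take $K$ rare blocks of mass $1/m$ each, and $K$ common blocks sharing the remaining mass equally. Put $\gamma=\frac14\sqrt{k/n}$. Let $f_s=f_t$ equal $\frac12\pm\gamma$, with independent signs, on rare–common pairs of blocks, and $\frac12$ elsewhere.

With probability at least $ck/m$, node $j$ is rare, node $l$ is common, and no other node of either graph lies in the block of $j$. On this event, $N_G$ is the number of target nodes in the block of $l$, whose conditional mean is at most $Cn/k$. By (14) with $\psi=1$, the risk is at least $c\gamma^2k/m\asymp k^2/(mn)$.

**The logarithmic term.** Fix $f_s=f_t=\frac12+\gamma W_H$ on $[0,1]$, with $H$ Hadamard and $\gamma^2=c(\log K)/n$. Take $k/2<K\le k$ or $K\asymp n^{1/4}$, according to the class. This graphon lies in $\mathcal F$, and the source carries no information about the target.

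For a node $j$, reveal all other target positions and the relative position of $u_j$ in its cell. The cell itself remains uniform. With probability $1/2$ or more, $\psi(u_j)\ge1/2$. Given this, Hoeffding's inequality and a union bound show that, with high probability, the $K$ possible rows of node $j$ have pairwise squared distances of order $n\gamma^2$.

The corresponding pairwise KL divergences are at most $Cn\gamma^2\le\frac12\log K$ when $c$ is small. Fano's inequality gives an expected squared row error of order at least $n\gamma^2$. Summing over $j$ and dividing by $n^2$ gives $c(\log K)/n$. ∎
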